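# Scheduling a sequence of tasks at integer times with variable speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sourd's dynamic program times a sequence or a tree of tasks with piecewise linear completion costs and time-dependent durations. Its number of operations does not depend on the horizon, but it works with real times. We determine when a polynomial algorithm remains possible for integer completion times. Idle time costs are convex and piecewise linear. The nonzero slopes of the start functions, which are ratios of speeds, belong to a fixed finite set of rationals that contains 1 and is closed under inversion.

For a sequence, the problem is polynomial if these slopes are powers of one integer, and NP-hard in the ordinary sense otherwise. If they are powers of one rational, the dependence on the horizon can be made sublinear. If they are not, the linear dependence of time-indexed dynamic programming has the best possible exponent under the Strong Exponential Time Hypothesis. For an intree, NP-hardness and this conditional bound hold as soon as a slope other than 0 and 1 is allowed.

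**Subject:** Scheduling; Timing problems; Time-dependent durations. Integer programming; Computational complexity.

## 1 Introduction

Once the order of the tasks has been chosen, their execution times still have to be computed. Sourd [16] solves this timing problem by dynamic programming on piecewise linear functions. His model allows nonconvex completion costs, durations that vary with time, and tree precedence graphs. With linear idle time costs, the algorithm is polynomial in the number of input segments. Unlike the time-indexed approach of Möhring et al. [14], it is therefore insensitive to the length of the horizon. Hashimoto et al. [9] treat convex costs on the time between consecutive tasks, and Vidal et al. [18] survey the area.

In these dynamic programs, time is a real number. Constraint-based schedulers, for which the filtering algorithm of [16] was designed, usually work with integers. When a task can change speed during its execution, the two models differ even for integer data. It is natural to ask whether the algorithm can be adapted to integer times without bringing the horizon back into its complexity.

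We show that the answer depends on the arithmetic of the speeds. Let $\Gamma$ be the set of allowed speed ratios. It is a fixed finite set of positive rationals that contains 1 and is closed under inversion. Let $\langle\Gamma\rangle$ be the multiplicative group it generates, and let $H$ be the horizon. For piecewise linear data and convex idle time costs, we obtain the following classification.

| $\langle\Gamma\rangle$ | Example of speeds | Sequence | Intree |
|---|---|---|---|
| trivial | 1 | polynomial | polynomial |
| generated by an integer $\ge2$ | 1, 2, 4 | polynomial | NP-hard, exponent 1 |
| generated by a reduced fraction $p/q$, $p>q\ge2$ | 2, 3 | NP-hard, exponent in $[\frac{\log q}{\log p},1)$ | NP-hard, exponent 1 |
| not cyclic | 1, 2, 3 | NP-hard, exponent 1 | NP-hard, exponent 1 |

The exponent is the infimum of the $\eta$ for which the problem can be solved in time $H^\eta$ times a polynomial in the input length. Its lower bounds assume the Strong Exponential Time Hypothesis (SETH) [11]. The hard instances have symmetric earliness-tardiness costs, no idle time costs, and at most one change of speed per task. With real times, the algorithm of [16] solves them in $O(n^2)$ operations.

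The closest earlier results come from integer programming. Systems with two variables per inequality are NP-hard, even when monotone [12], and monotone ones can be optimized in pseudo-polynomial time [10]. Optimization over the mixing set, whose constraint graph is a star, is NP-hard for arbitrary coefficients [6] and polynomial for divisible ones [5, 19]. Our results show that divisibility also suffices on a path but not on a tree.

Briański et al. [4] prove that feasibility is NP-hard for path-like systems of equations with bounded variables and coefficients of absolute value at most 8, and they ask about smaller coefficients. McFarland [13] points out that their rows have more than two nonzero entries. Our reduction for sequences shares with [4] the device of multiplying by a power of a fraction, reading remainders, and restoring the original number. Here consecutive variables are linked by a single inequality, so feasibility is easy and the difficulty lies in optimization. As a by-product, integer optimization over a box with a bidiagonal matrix is NP-hard for entries of absolute value at most 3, and polynomial for entries of absolute value at most 2.

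Section 2 defines the problem and relates it to integer programs. Section 3 proves the lower bounds. Section 4 gives the algorithms, which show that the conditions on $\Gamma$ in these bounds are the right ones.

## 2 Problem description

### 2.1 Problem definition

The precedence graph on the tasks $T_1,\dots,T_n$ is a chain or an intree. If $T_j$ completes at time $C_j$, it starts at $S_j(C_j)$. Given an integer $H$ in binary, we minimize

$$\sum_i f_i(C_i)+\sum_{\text{arcs }(i,j)} w_{ij}\big(S_j(C_j)-C_i\big)\qquad\text{over } C\in\{0,\dots,H\}^n. \tag{1}$$

All the functions are piecewise linear and are given as lists of segments with rational data.

- The completion cost $f_i$ is arbitrary. It may jump, and it may be $+\infty$ on some segments.
- The idle time cost $w_{ij}$ is convex and continuous on a closed interval of $[0,\infty)$, and is $+\infty$ elsewhere. It thus includes the precedence constraint.
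- The start function $S_j$ is nondecreasing and may jump. Its slopes belong to $\Gamma\cup\{0\}$.

If a task has a fixed amount of work, the slope of its start function is its speed at completion divided by its speed at start. This is why we assume that $\Gamma$ contains 1 and is closed under inversion. Breaks only add jumps and segments of slope 0.

The length of the input in bits is denoted by $N$. Constants may depend on $\Gamma$. We use SETH only through the following consequence: for no $\varepsilon>0$ can the satisfiability of CNF formulas with $k$ variables be decided in time $2^{(1-\varepsilon)k}$ times a polynomial.

**Definition 1.** *An instance is* simple *if every $w_{ij}$ is zero on $[0,\infty)$, every completion cost has the form $\alpha_i|C_i-d_i|$ with $\alpha_i\ge0$, and every task has a positive amount of work and changes speed at most once.*

### 2.2 The time-indexed algorithm

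In algorithms we may assume that all costs are finite. Indeed, the idle times of integer schedules and the endpoints of the domains of the $w_{ij}$ have a common denominator of polynomial length. We can therefore extend each $w_{ij}$ to a convex function on $\mathbb R$ with steep slopes, and replace the infinite values of $f_i$ by a large constant. Numbers of polynomial length suffice to make every infeasible schedule more expensive than every feasible one.

Since $w_{ij}$ is convex and $S_j$ is nondecreasing, the cost (1) is then *submodular*: replacing two vectors by their componentwise minimum and maximum does not increase the sum of their costs. The row minima of a submodular (Monge) $a\times b$ matrix can be found with $O(a+b)$ evaluations [1]. So the recursion of [16], with its functions tabulated on $\{0,\dots,H\}$, takes time $H\,N^{O(1)}$ on any intree.

### 2.3 From integer programs to schedules

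**Definition 2.** *A $\Gamma$-program consists of an intree, an integer variable $x_i$ with integer lower and upper bounds for each node, a constraint $x_j\ge r_{ij}x_i+s_{ij}$ with $r_{ij}\in\Gamma$ and $s_{ij}\in\mathbb Q$ for each arc, and an affine objective to be minimized. It has* range *$R\ge1$ if the two bounds of each variable differ by at most $R$.*

A forward pass decides feasibility and gives the least solution. A backward pass gives the greatest one.

**Lemma 1.** *A feasible $\Gamma$-program with $n$ variables and range $R$ can be transformed in polynomial time into a simple instance with $H=O(nR)$ and the same optimum up to a known constant. A chain is transformed into a chain.*

*Proof.* Translate the variables so that the least solution is 0, and let $\ell$ be the greatest solution. Write the constraint of an arc as $x_i\le\sigma x_j+s$ with $\sigma\in\Gamma$. We have $s\ge0$ because 0 is feasible. Replacing $s$ by $\min(s,R)$ changes nothing for $0\le x\le\ell$.

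Take an integer $D=O(R)$ with $D>(1+\max\Gamma)R$. Let $o_i=2D(n-\operatorname{depth}(i))$ and $H=(2n+1)D$. Node $i$ becomes a task of duration $D$, whose completion time is written $o_i+x_i$.

On the arc $(i,j)$, insert a task of work $D-s$, with speed 1 until time $o_i+D$ and speed $\sigma$ afterwards. Its start function has slopes $1,\sigma,1$. If it completes at $o_i+D+y$ with $0\le y\le R$, it starts at $o_i+\sigma y+s$. Its two precedence constraints then read $x_i\le\sigma y+s$ and $y\le x_j$.

Let $c_i$ be the coefficient of $x_i$ in the objective. Set $\alpha_i=|c_i|$, with $d_i=o_i$ if $c_i\ge0$ and $d_i=o_i+\ell_i$ otherwise. The inserted tasks have no cost.

The solutions $0$ and $\ell$, with $y=x_j$ on every arc, give two feasible schedules. Between these two schedules, the timing problem is equivalent to the program. Feasible schedules are closed under componentwise minimum and maximum, so any feasible schedule can be clamped between the two. Clamping moves no task away from its due date. □

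The next lemma explains why only the group $\langle\Gamma\rangle$ matters.

**Lemma 2.** *Let $\Gamma\ne\{1\}$, and let $\Gamma'$ be a fixed finite subset of $\langle\Gamma\rangle$. A feasible $\Gamma'$-program of range $R$ can be transformed in polynomial time into a $\Gamma$-program of range $O(R)$ with the same optimum. A chain is transformed into a chain.*

*Proof.* Choose a reduced fraction $a/b\in\Gamma$ with $a\ge2$. Let $E=a^c$, where $c$ is a large constant. Replace each variable $x_i$ by a chain $v_0,\dots,v_{2c}$ with

$$v_h\ge \tfrac ba\,v_{h-1}\quad(1\le h\le c),\qquad v_h\ge\tfrac ab\,v_{h-1}\quad(c<h\le2c).$$

Then $v_{2c}\ge v_0$, and equality can be achieved exactly when $E$ divides $v_0$. Substitute $v_0/E$ for $x_i$ in the objective and in the bounds. Add the penalty $M(v_{2c}-v_0)$, where $M$ exceeds the variation of the original objective on its box. Incoming arcs are attached to $v_0$ and the outgoing arc to $v_{2c}$. When the penalty is zero, both variables equal $Ex_i$ for an integer $x_i$.

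Let $Q$ be a common denominator of $\Gamma'$. In a constraint $x_j\ge rx_i+s$, we may round $s$ up to a multiple of $1/Q$. Fix a factorization $r=r_1\cdots r_k$ over $\Gamma$. Let $y_0$ be the last copy of $x_i$ and $z$ the first copy of $x_j$. Replace the constraint by

$$y_h\ge r_hy_{h-1}\quad(1\le h\le k),\qquad z\ge y_k+Es-E/(2Q).$$

Suppose that $y_0=Ex_i$ and $z=Ex_j$. These inequalities imply $x_j-rx_i-s\ge-1/(2Q)$, and hence the original constraint. Conversely, the choice $y_h=\lceil r_hy_{h-1}\rceil$ makes $y_k-ry_0$ at most a constant independent of $E$. For $E$ large enough, the original constraint therefore allows this choice.

So the solutions without penalty correspond to the original solutions, and no other solution is optimal. The bounds of the new variables are obtained by propagating those of $Ex_i$ through the maps $y\mapsto\lceil ry\rceil$ of the new arcs. This gives range $O(R)$. □

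## 3 Lower bounds

### 3.1 Digits in a rational base

A truth assignment will be stored in a single integer. We use the following classical fact about Collatz-type maps and rational bases [17, 3].

**Lemma 3.** *Let $P,Q$ be coprime positive integers, and let $\varphi(x)=\lfloor Px/Q\rfloor$. The map $x\mapsto(\varphi^j(x)\bmod Q)_{0\le j<\nu}$ is a bijection from $\{0,\dots,Q^\nu-1\}$ to $\{0,\dots,Q-1\}^\nu$.*

*Proof.* If $x$ and $x'$ have the same image, induction gives $\varphi^j(x)-\varphi^j(x')=(P/Q)^j(x-x')$ for $j\le\nu$. So $Q^\nu$ divides $x-x'$. The map is thus injective, and the two sets have the same size. □

Below, $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise.

### 3.2 Sequences

An arc $x_j\ge rx_i+s$ carries the nondecreasing map $x\mapsto\lceil rx+s\rceil$. A chain of arcs carries the composition $\Phi$ of its maps. If its first variable is $x$, its last variable is at least $\Phi(x)$. Equality is obtained by taking each variable as small as its arc allows.

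**Theorem 4.** *Suppose that $\langle\Gamma\rangle$ contains a reduced fraction $p/q$ with $p>q\ge2$. Then the problem is NP-hard for simple instances on a chain. Under SETH, these instances cannot be solved in time $H^\eta N^{O(1)}$ for any $\eta<\log q/\log p$. If $\langle\Gamma\rangle$ is not cyclic, it contains such fractions, and the bound holds for every $\eta<1$.*

*Proof.* Replacing $p/q$ by one of its powers does not change $\log q/\log p$, so we may take $q\ge4$ as large as we wish. By Lemmas 1 and 2, it is enough to build a chain with coefficients in $\{p/q,1,q/p\}$.

*Basic maps.* Each of the maps

$$u(y)=\lfloor py/q\rfloor=\lceil(py-q+1)/q\rceil,\qquad v(y)=\lceil qy/p\rceil$$

is carried by one arc. We have $\frac qp u(y)\in(y-\frac qp,\,y]$ and $q<p$. Hence

$$v(u(y))=y,\qquad v(u(y)+1)=y+1. \tag{2}$$

For each residue $a$ modulo $q$, two arcs carry each of the maps

$$\begin{aligned}
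\operatorname{inc}_a(y)&=\Big\lceil \tfrac qp\big\lfloor\tfrac pq(y-a)\big\rfloor+a+\tfrac1p\Big\rceil=y+[y\equiv a],\\
\operatorname{dec}_a(y)&=\Big\lceil \tfrac qp\big\lceil\tfrac pq(y-a)\big\rceil+a-1\Big\rceil=y-[y\equiv a].
\end{aligned}$$

Indeed, after multiplication by $q/p$, the inner rounding error has absolute value in $\{0,\frac1p,\dots,\frac{q-1}p\}$. It is zero exactly when $y\equiv a\pmod q$.

*Encoding.* Consider a CNF formula with $k$ variables. Let $\kappa=\lfloor\log_2q\rfloor-1$, and split the variables into $\nu=\lceil k/\kappa\rceil$ groups of size at most $\kappa$. The digits of an integer $x$ are $e_j(x)=u^j(x)\bmod q$, for $0\le j<\nu$.

Call the digits $0,2,\dots,2\lfloor q/2\rfloor-2$ *valid*, and fix a surjection from them onto $\{0,1\}^\kappa$. If $a$ is valid, then $a+1$ is not. An integer is valid if all its digits are. It then encodes an assignment, with digit $j$ giving the values of group $j$. By Lemma 3, every assignment is encoded by some $x\in[0,q^\nu)$.

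*Testing validity.* By (2),

$$v^j\circ\operatorname{inc}_a\circ\,u^j(x)=x+[e_j(x)=a].$$

Let $\Psi$ be the composition of these maps over all $j$ and all invalid $a$. Then $\Psi(x)\ge x$, with equality exactly when $x$ is valid.

*Testing a clause.* Let $A_j$ be the set of valid digits that, in position $j$, make some literal of the clause true. Let $L_j$ be the composition of the maps $\operatorname{dec}_{a+1}$ for $a\in A_j$. If $y\bmod q$ is valid, then

$$L_j(y)=y,\qquad L_j(y+1)=y+[\,y\bmod q\notin A_j\,].$$

Define

$$B(x)=L_0\circ v\circ L_1\circ v\circ\cdots\circ v\circ L_{\nu-1}\big(u^{\nu-1}(x)+1\big).$$

Let $x$ be valid. By (2), the argument of $L_j$ is $u^j(x)+1$ if no digit in a position above $j$ satisfies the clause, and is $u^j(x)$ otherwise. So $B(x)=x$ if the clause is satisfied, and $B(x)=x+1$ if it is not.

*The program.* For each clause, take a chain carrying $\Psi$ from a variable $x$ to a variable $x'$, followed by a chain carrying $B$ from $x'$ to $x''$. Identify $x''$ with the first variable of the next clause. Bound all variables by $\pm2p^\nu$. The objective is the sum over the clauses of

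$$M(x'-x)+(x''-x'),$$

where $M$ exceeds $4p^\nu$ times the number of clauses. The program has polynomial size.

Suppose that $x\in[0,q^\nu)$ encodes a satisfying assignment. Propagating $x$ along the chain gives a solution of cost 0. Its values lie in $[-p,\,p^\nu+p]$, so it respects the bounds.

Conversely, consider a solution of cost at most 0. For every clause $x'\ge\Psi(x)\ge x$, and the choice of $M$ forces $x'=x$. Thus $x$ is valid and $x''\ge B(x)\ge x$. All these inequalities must be equalities. So one valid integer satisfies every clause.

If the program is infeasible, the formula is unsatisfiable. Otherwise we apply Lemmas 2 and 1. This proves NP-hardness.

*The horizon.* Up to a polynomial factor, $H$ is at most $2^{k(\log_2p)/\kappa}$. As we take higher powers of $p/q$, the ratio $\kappa/\log_2p$ tends to $\log q/\log p$. For $\eta<\log q/\log p$, a suitable fixed power gives $\eta(\log_2p)/\kappa<1$. An algorithm with time $H^\eta N^{O(1)}$ would then contradict SETH.

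Finally, a noncyclic subgroup of the positive reals is dense. So a noncyclic $\langle\Gamma\rangle$ contains fractions $p/q>1$ tending to 1. For these, $q\to\infty$ and $\log q/\log p\to1$. □

### 3.3 Trees

The previous construction reads digits by moving to finer scales, which yields no information when $q=1$. In a tree we can read them by moving to coarser scales, because other branches keep the original value.

Fix coprime integers $p>q\ge1$. A function $g:\mathbb Z\to\mathbb Q$ is *represented* by a $\{p/q,1,q/p\}$-program without bounds if $g(x)$ is its minimum cost when the root is fixed to $x$. Represented functions can be added by identifying their roots.

A *step* is a map $\varphi(x)=\lfloor(Px+s)/Q\rfloor$, where $s\in\mathbb Z$ and $(P,Q)$ is $(p,q)$, $(q,p)$ or $(1,1)$. The constraint $y\le\varphi(x)$ is an arc from $y$ to $x$.

**Lemma 5.** *If $\Phi$ is a composition of $k$ steps, then $\Phi$ and $-\Phi$ are represented with $O(k+1)$ variables and coefficients of polynomial length.*

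*Proof.* The case $k=0$ is clear. Write $\pm\Phi=g\circ\varphi$, where $g$ is already represented. With $M=p^k$, the function $g(y)-My$ is nonincreasing on $\mathbb Z$. Minimizing it subject to $y\le\varphi(x)$ gives $g(\varphi(x))-M\varphi(x)$.

It remains to add $M\varphi(x)$. By Hermite's identity,

$$\varphi(x)=Px+s-\sum_{h=1}^{Q-1}\Big\lfloor\frac{Px+s+h}{Q}\Big\rfloor.$$

So it suffices to add the cost $M(Px+s)$, together with leaves $y_h\le(Px+s+h)/Q$ of cost $-My_h$. □

Let $\pi(x)=\lfloor qx/p\rfloor$. In this subsection, the digits of $x$ are $e_j(x)=q\,\pi^j(x)\bmod p$. With $y=\pi^j(x)$, we have

$$[e_j(x)=a]=\lfloor(qy-a)/p\rfloor-\lfloor(qy-a-1)/p\rfloor,$$

so this indicator is represented. The next lemma provides products of indicators.

**Lemma 6.** *Let $g$ be a represented function with values in $\{0,1\}$ that vanishes whenever $e_0(x)\ne0$. For $j\ge1$ and any digit $a$, the function $[e_j(x)\ne a]\,g(x)$ is represented with $O(j)$ additional variables.*

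*Proof.* The map $\pi^j$ is nondecreasing and onto, and its fibers have at most $p^j$ elements. Let $\tau(x)$ be the largest $t$ with $\pi^j(t)=\pi^j(x)-1$. Then

$$\tau(x)=\bar\pi^{\,j}(\pi^j(x)-1),\qquad\text{where }\ \bar\pi(y)=\lfloor(py+p-1)/q\rfloor.$$

So $\tau$ is represented, by Lemma 5.

We have $0<x-\tau(x)\le p^j$ and $e_j(\tau(x))\ne e_j(x)$. The maximality of $\tau(x)$ gives $\pi(\tau(x)+1)>\pi(\tau(x))$. This means that $e_0(\tau(x))\ge p-q>0$, and hence $g(\tau(x))=0$.

Consider the represented function

$$h_{a,g}(x)=\min_{t\le x}\big(g(t)+(p^j+1)[e_j(t)=a]+x-t\big).$$

If $e_j(x)\ne a$, then $t=x$ is optimal and the value is $g(x)$. Otherwise $t=\tau(x)$ is optimal and the value is $x-\tau(x)$. The same holds with the zero function in place of $g$. Therefore

$$h_{a,g}(x)+\sum_{a'\ne a}h_{a',0}(x)+\tau(x)-x=[e_j(x)\ne a]\,g(x).$$

The representation of $g$ is used once and is not rescaled. □

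**Theorem 7.** *If $\Gamma\ne\{1\}$, the problem is NP-hard for simple instances on an intree. Under SETH, these instances cannot be solved in time $H^\eta N^{O(1)}$ for any $\eta<1$.*

*Proof.* Take a reduced fraction $p/q>1$ in $\langle\Gamma\rangle$, and let $\kappa=\lfloor\log_2p\rfloor$. Given a CNF formula with $k$ variables, let $\nu=\lceil k/\kappa\rceil$. Each of the digits $e_1,\dots,e_\nu$ encodes at most $\kappa$ variables through a fixed surjection. By Lemma 3, every string $e_0,\dots,e_\nu$ occurs for some $x\in[0,p^{\nu+1})$.

For each clause, start from $[e_0(x)=0]$. Apply Lemma 6 to every pair $(j,a)$ such that the digit $a$ in position $j$ satisfies the clause. Add the resulting functions, and add $1-[e_0(x)=0]$. The sum is represented by a program of polynomial size. It is nonnegative, and it vanishes exactly when $e_0(x)=0$ and $x$ encodes a satisfying assignment.

Restrict the root to $[0,p^{\nu+1})$, and consider the optimal solutions described in Lemmas 5 and 6. At most $p\nu$ applications of Lemma 6 are nested, so the variables $t$ have absolute value $O(\nu p^\nu)$. Every other variable is within $O(1)$ of some $\pi^i(t)$, or of some $\bar\pi^{\,i}(\pi^j(t)-1)$ with $i\le j$. Here $t$ is one of those variables or the root. The second expression is within $p^i$ of $\pi^{j-i}(t)$. So bounds of size $O(\nu p^\nu)$ preserve the optimum.

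Lemmas 2 and 1 give a simple instance whose horizon is at most $2^{k(\log_2p)/\kappa}$ times a polynomial. Taking a high power of $p/q$ brings $(\log_2p)/\kappa$ arbitrarily close to 1. □

## 4 Solving the remaining cases by dynamic programming

### 4.1 Reduction to convex costs

Costs are now finite, as in §2.2. For each task, split $\{0,\dots,H\}$ into consecutive nonempty intervals $I_{i,1},\dots,I_{i,k_i}$ on which both $f_i$ and $S_i$ are affine, with $k_i=O(N)$. A *box* is a product $\prod_iI_{i,j_i}$.

**Lemma 8.** *Problem (1) reduces in polynomial time to polynomially many minimizations of (1) over boxes.*

*Proof.* Let $\Theta(j)$ be the minimum over the box with index vector $j$. If $C$ and $C'$ lie in the boxes $j$ and $j'$, then $\min(C,C')$ and $\max(C,C')$ lie in the boxes $\min(j,j')$ and $\max(j,j')$. So $\Theta$ is submodular.

Identify $j$ with the set $\{(i,h):1<h\le j_i\}$. These sets are the ideals of an explicit partial order of polynomial size. A submodular function on such a family, with rational values of polynomial length, can be minimized in oracle-polynomial time [8, Chapter 10]. □

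**Corollary 9.** *If $\Gamma=\{1\}$, the problem is polynomial on intrees.*

*Proof.* On a box, (1) is a sum of convex functions of bounded integer variables and of their differences. Such a sum can be minimized in polynomial time [2]. □

From now on, the graph is a chain and a box is fixed. Write $S_i(C)=r_iC+s_i$. If $r_i=0$, the idle time cost before $T_i$ depends only on $C_{i-1}$, so the problem splits there.

Renumber the tasks of one part from 1 to $n$. Set $m_1=1$, $m_{i+1}=r_{i+1}m_i$ and $t_i=m_iC_i$. The idle time between $T_i$ and $T_{i+1}$ becomes $(t_{i+1}-t_i)/m_i+s_{i+1}$. Put $t_0=t_{n+1}=0$, and write the linear completion costs in terms of consecutive differences. The problem becomes

$$\min\ \sum_{i=0}^{n}g_i(t_{i+1}-t_i),\qquad t_i\in m_i\mathbb Z\cap[a_i,b_i]\quad(1\le i\le n). \tag{3}$$

The $g_i$ are finite, convex and piecewise linear. The bounds are multiples of $m_i$ with $0\le a_i\le b_i\le m_iH$. For positive rationals, "multiple" and "divisor" refer to integer quotients.

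We may assume that no two of the $g_i$ have a slope in common. To achieve this, add $\varepsilon i\delta$ to $g_i(\delta)$. Since the objective values have a common denominator of polynomial length, some $\varepsilon>0$ of polynomial length separates the slopes and creates no new optimal solution.

### 4.2 Value functions of subsequences

For $0\le l<r\le n+1$, let $V_{l,r}(x,y)$ be the minimum of $\sum_{l\le i<r}g_i(t_{i+1}-t_i)$ when $t_l=x$ and $t_r=y$. Only the *inner* variables, those with $l<i<r$, are constrained as in (3). The function $V_{l,r}$ is finite, and it is submodular by the argument of Lemma 8. For $l<k<r$,

$$V_{l,r}(x,y)=\min_{t\in m_k\mathbb Z\cap[a_k,b_k]}\big(V_{l,k}(x,t)+V_{k,r}(t,y)\big). \tag{4}$$

We show that $V_{l,r}$ is determined by few of its values. The argument combines the translation inequality of discrete convex analysis [15] with a periodicity property in the spirit of Gomory [7].

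Let $D_{i,j}$ be the set of sums $\beta_i+\dots+\beta_{j-1}$ such that each $\beta_h$ is a breakpoint of $g_h$ and the subdifferentials $\partial g_h(\beta_h)$ have a common element $\xi$. Because the slopes are distinct, each $\xi$ allows at most two choices of $(\beta_h)$. The choice is constant while $\xi$ stays strictly between consecutive slopes. So $D_{i,j}$ has $O(N)$ elements and can be listed in polynomial time.

Given $\mu>0$ and a solution $t$, call an inner index $i$ *pinned* if $t_i$ is at distance less than $\mu$ from $a_i$ or $b_i$. Call the link $h$, between $h$ and $h+1$, *stiff* if $t_{h+1}-t_h$ is at distance less than $\mu$ from a breakpoint of $g_h$.

**Lemma 10.** *Let $t$ attain $V_{l,r}(x,y)$, and let $l\le i<j\le r$. Suppose that the links $i,\dots,j-1$ are stiff. Suppose also that each $h$ with $i<h<j$ is not pinned and that $m_h$ divides $\mu$. Then $t_j-t_i$ is within $(j-i)\mu$ of $D_{i,j}$.*

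*Proof.* Let $\delta_h=t_{h+1}-t_h$, and put

$$\xi_h^-=\frac{g_h(\delta_h)-g_h(\delta_h-\mu)}\mu,\qquad \xi_h^+=\frac{g_h(\delta_h+\mu)-g_h(\delta_h)}\mu.$$

The variables between two of these links $h\ne h'$ can be shifted together by $\mu$ or $-\mu$. Optimality gives $\xi_{h'}^-\le\xi_h^+$. For $h=h'$, this follows from convexity. So some $\xi$ belongs to all the intervals $[\xi_h^-,\xi_h^+]$.

By stiffness, $g_h$ has at least one breakpoint in $(\delta_h-\mu,\delta_h+\mu)$. The subdifferentials at these breakpoints cover $[\xi_h^-,\xi_h^+]$. Choose one of them, $\beta_h$, with $\xi\in\partial g_h(\beta_h)$, and sum over $h$. □

Fix $l$, $r$ and a common multiple $\mu$ of the inner $m_i$. Let $U=\max_ib_i$ and

$$\begin{aligned}
X&=\{0,U\}\cup\{a-\beta:\ l<i<r,\ a\in\{a_i,b_i\},\ \beta\in D_{l,i}\},\\
Y&=\{0,U\}\cup\{a+\beta:\ l<i<r,\ a\in\{a_i,b_i\},\ \beta\in D_{i,r}\}.
\end{aligned}$$

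At a point $(x,y)$, each of the linear forms $x$, $y$ and $y-x$ is called *critical* if its value is within $(n+1)\mu$ of $X$, $Y$ and $D_{l,r}$, respectively.

**Lemma 11.** *For $z\in\mathbb R^2$ and $e\in\{(1,0),(0,1),(1,1)\}$,*

$$V_{l,r}(z+\mu e)+V_{l,r}(z-\mu e)\ge2V_{l,r}(z).$$

*Equality holds if neither of the two forms that vary along $e$ is critical at $z$.*

*Proof.* Let $t$ and $t'$ be optimal for $z+\mu e$ and $z-\mu e$. Put $\Delta_i=t_i-t_i'$ and $\omega_i=\max(\Delta_i-\mu,0)$. The vectors $t-\omega$ and $t'+\omega$ both have end values $z$. Their inner coordinates are multiples of $m_i$ lying between $t_i$ and $t_i'$, so both vectors are feasible.

Moreover, $\omega_{i+1}-\omega_i$ lies between 0 and $\Delta_{i+1}-\Delta_i$. On each link, the two new differences thus lie between the two old ones and have the same sum. The convexity of $g_i$ gives the inequality.

Now let $t$ be optimal for $z$. Let $A$ and $B$ be the sets of indices connected by stiff links to $l$ and to $r$, respectively. Lemma 10 gives three facts.

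- If $A$ contains a pinned index, then $x$ is critical. Apply the lemma between $l$ and the first such index.
- Symmetrically, if $B$ contains a pinned index, then $y$ is critical.
- If $A=B$ and no index is pinned, then $y-x$ is critical.

Take the set $A$ if $e=(1,0)$, the set $B$ if $e=(0,1)$, and $A\cup B$ if $e=(1,1)$. Under the hypothesis, this set has no pinned index and contains exactly those endpoints that $e$ moves. Shifting it by $\pm\mu$ gives feasible solutions for $z\pm\mu e$. Only links that are not stiff change, and their costs are affine over the change. The two solutions therefore have total cost $2V_{l,r}(z)$, which proves equality. □

**Lemma 12.** *Let $\lambda$ divide $\mu$, and let $G=(\lambda\mathbb Z\cap[0,U])^2$. One can list $(\mu/\lambda)^2N^{O(1)}$ points of $G$ such that, given a table of $V_{l,r}$ at these points, any value of $V_{l,r}$ on $G$ can be computed in polynomial time.*

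*Proof.* List the points of $G$ at which at least two forms are critical. Each form has $(\mu/\lambda)N^{O(1)}$ critical values in $\lambda\mathbb Z$, and the values of two forms determine a point.

Suppose that exactly one form is critical at $z$. Let $e$ be the direction along which this form is constant. On each side of $z$ in $z+\mathbb Z\mu e$, take the nearest point at which another form is critical. These two points can be computed from $X$, $Y$ and $D_{l,r}$. They lie in $G$, because $x$ and $y$ become critical before leaving $[0,U]$. So they are in the table. By Lemma 11, $V_{l,r}(z)$ is obtained from them by linear interpolation.

If no form is critical at $z$, interpolate in the same way along $(1,0)$. This uses two points at which at least one form is critical. □

### 4.3 Complexity analysis

**Theorem 13.** *If $\Gamma\subseteq\{b^h:h\in\mathbb Z\}$ for an integer $b\ge2$, the problem is polynomial on chains.*

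*Proof.* By Lemma 8, it is enough to solve (3). The $m_i$ are powers of $b$, so they are totally ordered by divisibility.

Starting from $(0,n+1)$, split each pair $(l,r)$ at an inner index $k$ with largest $m_k$. Continue until $r=l+1$, where $V_{l,r}(x,y)=g_l(y-x)$. For each of the $n$ pairs that are split, build the table of Lemma 12 with $\lambda=\mu=m_k$. Treat $(l,k)$ and $(k,r)$ before $(l,r)$.

Each entry is given by (4). The grids of the two smaller tables contain the grid of $(l,r)$, so both terms of (4) can be evaluated in polynomial time. By Lemma 11, their sum is convex in $t\in m_k\mathbb Z$. Its minimum is found by binary search.

The tables have polynomial size. Their entries are costs of partial solutions, so they have polynomial length. An optimal solution is recovered from $V_{0,n+1}(0,0)$ by following (4) downwards. □

Every $\Gamma$ satisfies the hypothesis of exactly one of Theorems 4 and 13. The same proofs give a threshold for integer programs.

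**Corollary 14.** *Consider minimizing a linear function over the integer points of a bounded box, subject to linear inequalities with a bidiagonal integer matrix. This problem is polynomial if the entries of the matrix have absolute value at most 2. It is NP-hard if absolute value 3 is allowed.*

*Proof.* For hardness, take the chain programs given by Theorem 4 and Lemma 2 for $\Gamma=\{2/3,1,3/2\}$.

For the algorithm, rows with fewer than two nonzero entries are absorbed into the bounds and split the problem. In each part, change the signs of the variables successively so that the two entries of every row have opposite signs. Translate the variables to make them nonnegative. After scaling by powers of 2, each row bounds a difference $t_{i+1}-t_i$. Replacing the rows by steep convex penalties gives a problem (3), which the proof of Theorem 13 solves. □

It remains to show that the time-indexed algorithm can be improved in the other cyclic cases, although they are NP-hard.

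**Theorem 15.** *If $\langle\Gamma\rangle$ is cyclic, there is $\theta<1$, depending only on $\Gamma$, such that the problem on chains can be solved in time $H^\theta N^{O(1)}$.*

*Proof.* By Theorem 13 we may assume that $\langle\Gamma\rangle$ is generated by a reduced fraction $p/q>1$. Again it is enough to solve (3). Let $\gamma=\max\Gamma$ and $c=\log(pq)/\log(p/q)$, and let $\Lambda\ge1$ be a parameter.

The *spread* of an interval $J\subseteq\{1,\dots,n\}$ is $\max_Jm_i/\min_Jm_i$. Let $\mu_J$ and $\lambda_J$ be the least common multiple and the greatest common divisor of its $m_i$. If the spread is $(p/q)^h$, then $\mu_J/\lambda_J\le(pq)^h$. So a spread $O(\Lambda^2)$ gives $\mu_J/\lambda_J=O(\Lambda^{2c})$.

*Candidate values.* Let $t$ be an optimal solution with $\sum t_i$ minimum. Let $J$ be an inclusion-minimal interval of spread greater than $\gamma\Lambda^2$. Its spread is at most $\gamma^2\Lambda^2$. Define pinned indices and stiff links with $\mu=\mu_J$.

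If some $i\in J$ is pinned, then $t_i$ is one of $O(\Lambda^{2c})$ known values.

Otherwise, at most one link inside $J$ is not stiff. Indeed, the variables between two such links could be shifted by $\pm\mu$, with opposite changes in cost. The downward shift would then be optimal too, contradicting the choice of $t$.

In this case $J$ consists of at most two runs of indices joined by stiff links. The spread of $J$ is at most $\gamma$ times the product of their spreads. So one run contains indices $i,j$ with $m_i>\Lambda m_j$. By Lemma 10, $t_i-t_j$ is within $n\mu$ of one of $O(N)$ known numbers. Since $0\le t_j\le m_jH$, this leaves $(H/\Lambda+\Lambda^{2c})N^{O(1)}$ possible values for $t_i$.

Let $K_i$ be the union of all these candidate sets, over all $J$ and $j$, restricted to $m_i\mathbb Z\cap[a_i,b_i]$. It can be listed without knowing $t$, and its size obeys the same bound. Put $K_0=K_{n+1}=\{0\}$. We have shown that every interval of spread greater than $\gamma\Lambda^2$ contains an index $i$ with $t_i\in K_i$.

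*Recursion.* Call $(l,r)$ *admissible* if its inner interval is empty or has spread at most $\gamma\Lambda^2$. Set $\Sigma_0(0)=0$ and, for $y\in K_r$,

$$\Sigma_r(y)=\min_{(l,r)\text{ admissible}}\ \min_{x\in K_l}\big(\Sigma_l(x)+V_{l,r}(x,y)\big).$$

Every finite value is the cost of a feasible partial solution. Consecutive indices $i$ with $t_i\in K_i$ form admissible pairs. Hence $\Sigma_{n+1}(0)$ is the optimum of (3).

*Running time.* For an admissible pair, let $J=\{l,\dots,r\}\cap\{1,\dots,n\}$. Its spread is at most $\gamma^3\Lambda^2$. Build the tables of $V_{l,l+2},\dots,V_{l,r}$ successively, with $\lambda=\lambda_J$ and $\mu=\mu_J$. Each entry is computed by (4) at the last inner index, with one binary search per residue class modulo $\mu$. This takes time $(\mu/\lambda)^3N^{O(1)}=\Lambda^{6c}N^{O(1)}$.

Since $V_{l,r}$ is submodular, the inner minima of the recursion then need only $O(|K_l|+|K_r|)$ evaluations [1]. The total time is $(H/\Lambda+\Lambda^{6c})N^{O(1)}$. Taking $\Lambda$ of order $H^{1/(6c+1)}$ gives $\theta=6c/(6c+1)$. □

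## 5 Conclusion

For the slope sets considered here, and unless P = NP, polynomial timing survives the passage to integer times exactly when the speed ratios are powers of one integer in a sequence, and exactly when they all equal 1 in an intree. The lower bounds also apply to the optimal filtering problem of [16], since its output tells whether a cost bound can be met. In the polynomial cases, the earliest and latest completion times compatible with a cost bound are found by binary search on a time window. Our algorithms use submodular minimization and are not intended to be practical.

Two questions remain open. When $\langle\Gamma\rangle$ is generated by a noninteger fraction $p/q>1$, we only place the exponent of the horizon for sequences between $\log q/\log p$ (under SETH) and a constant smaller than 1. Also, our reductions use a slope together with its inverse. They do not settle the case in which all the tasks deteriorate at the same noninteger rate.
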